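\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{The Price of the Branching Property\\ in Polling Models with Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with cyclic polling systems with Poisson arrivals, $K$ customer classes and load $\rho<1$, in which service and switch-over times have finite second moments. Exact analysis of such systems is largely confined to branching-type service disciplines, under which the families of different customers are treated independently. We determine how much performance is lost by this restriction. The comparison is with all non-idling, non-preemptive, non-anticipating disciplines under which the server observes a queue only while visiting it.

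For weighted sums of mean waiting times, the worst-case loss is a factor of exact order $\Lambda/\ln\Lambda$, where $\Lambda=\max\{3,\min\{K,\log_2\frac1{1-\rho}\}\}$. The upper bound is achieved in every system, and for all classes simultaneously, by a randomised version of mixed gated/exhaustive service. The lower bound already holds for two queues: there are systems in which exhaustive/1-limited service with priorities beats every branching-type discipline by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

Service disciplines for polling models fall into two groups. Those with the branching property of Fuhrmann \cite{fuhrmann} and Resing \cite{resing}, such as gated and exhaustive service, can be analysed exactly. For the others, such as $k$-limited service, even mean waiting times are unknown outside special cases; see the survey \cite{survey}. Yet service limits are a standard way of giving priority, because they also keep the cycle time under control \cite{boonwinands,bbl}. This raises the question whether a designer who uses only branching-type disciplines gives up anything essential.

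Boon and Adan \cite{boonadan} showed that there is more freedom within this group than the classical examples suggest. Building on the priority polling model of \cite{bab}, they let the service discipline depend on the priority level. Within one queue, high priority customers are served exhaustively and low priority customers are gated. The model remains solvable, and in their examples the high priority customers gain a great deal, compared with gated service, at little or no expense to the others. One may hope that such mixtures can imitate any form of prioritisation.

We show that they nearly can, and that no branching-type discipline can close the remaining gap. For a system with $K$ classes and load $\rho$, put
\begin{equation}
\Lambda=\max\Big\{3,\ \min\Big\{K,\ \log_2\frac{1}{1-\rho}\Big\}\Big\}.\label{Lambda}
\end{equation}
Take any non-idling, non-preemptive, non-anticipating discipline under which the server observes a queue only while visiting it. We construct a randomised mixed gated/exhaustive discipline under which the mean waiting time of \emph{each} class is larger by at most a factor $O(\Lambda/\ln\Lambda)$. The constant is absolute. It does not depend on the number of queues or on the service and switch-over time distributions, which need only have finite second moments. Conversely, there are systems in which \emph{every} branching-type discipline loses a factor of this order.

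The reason for the loss is as follows. Under a branching-type discipline, a burst of urgent work cannot push less urgent work out of a cycle. It can only make the cycle longer. Each priority level therefore adds variability to the cycle time, and these effects multiply. Keeping the loss at $\Lambda$ levels within a factor $a$ inflates the second moment of the cycle time by a factor that is exponential in $\Lambda/a$, and the most urgent customers pay for this. The two losses balance when $a$ is of order $\Lambda/\ln\Lambda$.

Earlier comparisons concern special weights or limiting regimes. Exhaustive service minimises the total amount of work \cite{lsb}, so nothing is lost if the weights are proportional to the loads. Van der Mei and Levy \cite{meilevy} compare branching-type disciplines with one another in heavy traffic. Bertsimas and Ni\~no-Mora \cite{bnm} obtain lower bounds for general policies. The closest result is that of Hu, Dong and Perry \cite{hdp}. They prove, under moment conditions, that binomial-exhaustive service is asymptotically optimal when the switch-over times of a fixed system tend to infinity. Thus the branching property costs nothing in that limit. We are not aware of an earlier determination of its cost uniformly over all parameters, or of an earlier proof that this cost is unbounded.

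Section \ref{model} describes the model and states the main theorem. Section \ref{work} collects the consequences of work decomposition that we need. In Section \ref{cycle} we introduce the randomised mixed discipline and study its cycle times, and in Section \ref{upper} we use these to prove the upper bound. The lower bound is proved in Section \ref{lower}. We end with some variations and open questions.

\section{Notation and model description}\label{model}

One server visits queues $Q_1,\dots,Q_N$ cyclically. There are $K$ customer classes, each belonging to one queue, and we identify $Q_i$ with its nonempty set of classes. Class $k$ has Poisson arrivals with rate $\lambda_k>0$, service times distributed as $B_k$, and load $\rho_k=\lambda_kE(B_k)>0$. For a set $A$ of classes we write $\rho(A)=\sum_{k\in A}\rho_k$. The total load is $\rho<1$. Leaving $Q_i$ takes a switch-over time $S_i$, and $S=S_1+\dots+S_N$ has positive mean. All arrival streams, service times and switch-over times are independent, and all $B_k$ and $S_i$ have finite second moments. We put
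\[
c=\frac{E(S)}{1-\rho},\qquad v=\sum_{k=1}^K\lambda_kE(B_k^2)+\frac{\Var(S)}{c}.
\]
The notation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

A service discipline decides whom to serve next and when to leave a queue. We call it \emph{admissible} if it meets the following conditions.
\begin{enumerate}
\item[(i)] The server is always serving or switching, and services are not interrupted.
\item[(ii)] Decisions may be randomised and may depend on everything the server has observed. The server observes its own past activities and, when it is at $Q_i$, all past arrivals at $Q_i$. It does not know service or switch-over times in advance.
\item[(iii)] The system is in steady state. That is, the cycles form a stationary ergodic sequence with finite mean length, every customer is served, and the mean waiting times are finite.
\end{enumerate}
Service limits, timers, thresholds and priorities within a queue are all allowed. Under an admissible discipline the mean cycle time is $c$, and the intervisit time $I_i$ of $Q_i$ has mean $(1-\rho(Q_i))c$. Waiting times exclude the service time.

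We formulate the branching property for whole cycles, and we allow customers to carry a type. Fix a visit beginning or completion of one queue as the starting point of the cycles. Cycle $n$ starts at time $T_n$ and has length $C_n$. Every customer present at $T_n$ has a type from a countable set, which determines its class. Let $\F_n$ be the history up to $T_n$, including the types. Future arrivals, service times and switch-over times are independent of $\F_n$.

The \emph{children} of a customer are the customers that arrive during its service. Its \emph{family} consists of itself and all its descendants. The \emph{record} in cycle $n$ of a customer present at $T_n$ is the part of its family tree that has arrived by time $T_{n+1}$. This tree is labelled with the classes of its members, the service times of those served in cycle $n$, and the types at $T_{n+1}$ of the others. The \emph{immigration record} consists of the switch-over times of cycle $n$ and the similarly labelled trees of the customers that arrive during them.

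\begin{property}\label{branching}
Given $\F_n$, the immigration record and the records of the customers present at $T_n$ are independent. The distribution of the immigration record is fixed, and the distribution of a customer's record depends only on its type.
\end{property}

An admissible discipline is of \emph{branching type} if it satisfies Property \ref{branching}, or is equivalent to an admissible discipline that does. Here two disciplines are equivalent if they give the same joint distribution to $C_0$ and the numbers of customers of each class at $T_0$. Equivalence accounts for the fact that in \cite{resing} customers need only be replaced independently \emph{in effect}. The definition covers gated, exhaustive, binomial-gated and binomial-exhaustive service. Like the weaker branching property in \cite{borst}, it covers globally gated service. It also covers mixed gated/exhaustive service and, through the types, rules that depend on the number of cycles a customer has waited or on its ancestry.

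Given nonnegative weights, not all zero, the \emph{cost} of a discipline is the weighted sum of its $K$ mean waiting times. Divide the infimum of the cost over branching-type disciplines by the infimum over admissible disciplines. The \emph{price of the branching property}, $\Pi(K,\rho)$, is the supremum of this ratio over all weights and all systems with at most $K$ classes and load at most $\rho$.

\begin{theorem}\label{main}
There is an absolute constant $\kappa$ for which the following holds.
\begin{enumerate}
\item[(a)] Consider any system as above and any admissible discipline, with mean waiting times $w_1,\dots,w_K$. There is a branching-type discipline, of the randomised mixed gated/exhaustive kind defined in Section \ref{cycle}, whose waiting times satisfy
\[
E(W_k)\le\kappa\,\frac{\Lambda}{\ln\Lambda}\,w_k,\qquad k=1,\dots,K.
\]
\item[(b)] For all $K\ge N\ge2$ there are weights and a system with $N$ queues, $K$ classes and load $1-2^{-K}$, such that some admissible discipline has cost at most $42$, while every branching-type discipline has cost at least $K/(\kappa\ln K)$.
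\end{enumerate}
Consequently $\Lambda/\ln\Lambda\lesssim\Pi(K,\rho)\lesssim\Lambda/\ln\Lambda$.
\end{theorem}

The upper bound on $\Pi$ follows from (a), since $\Lambda/\ln\Lambda$ increases for $\Lambda\ge3$. The lower bound follows from (b) with $\lfloor\Lambda\rfloor$ classes if $\Lambda>3$, and from $\Pi\ge1$ otherwise.

\section{Work decomposition for priority polling systems}\label{work}

The bounds in this section are consequences of the work decomposition of Boxma and Groenendijk \cite{bg}, applied to subsets of classes as in \cite{bnm}. Consider an admissible discipline with mean waiting times $w_k$. Let $U_A$ be the steady-state amount of work of the classes in $A$, and let $O_A$ be the event that no customer of these classes is in service. Balancing the rates of increase and decrease of $\ee^{-\omega U_A}$ gives
\[
E(\ee^{-\omega U_A};O_A)=\Big(1-\sum_{k\in A}\lambda_k\frac{1-E(\ee^{-\omega B_k})}{\omega}\Big)E(\ee^{-\omega U_A}).
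\]
We differentiate at $\omega=0$ and substitute $E(U_A)=\sum_{k\in A}(\rho_kw_k+\frac12\lambda_kE(B_k^2))$. This yields
\begin{equation}
(1-\rho(A))\sum_{k\in A}\rho_kw_k=\frac{\rho(A)}2\sum_{k\in A}\lambda_kE(B_k^2)+E(U_A;O_A).\label{decomp}
\end{equation}

\begin{lemma}\label{cuts}
Under every admissible discipline,
\begin{align}
\sum_{k\in A}\rho_kw_k&\ge\frac v2\cdot\frac{\rho(A)}{1-\rho(A)}&&\text{for all }A,\label{cut1}\\
\sum_{k\in A}\rho_kw_k&\ge\frac{E(I_i^2)}{2c}\cdot\frac{\rho(A)}{1-\rho(A)}&&\text{for all }A\subseteq Q_i.\label{cut2}
\end{align}
In particular, for $k\in Q_i$,
\begin{equation}
w_k\ge\frac v2,\qquad w_k\ge\frac{E(I_i^2)}{2c}\ge\frac{(1-\rho(Q_i))^2c}2.\label{single}
\end{equation}
\end{lemma}

\begin{proof}
During a switch-over, or a service of a class outside $A$, the work $U_A$ includes all work of classes in $A$ that has arrived since this activity began. Hence
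\[
E(U_A;O_A)\ge\frac{\rho(A)}2\Big(\sum_{k\notin A}\lambda_kE(B_k^2)+\frac1c\sum_{i}E(S_i^2)\Big),
\]
and \eqref{decomp} gives \eqref{cut1}. By (ii), the arrivals at $Q_i$ during an intervisit period are still Poisson given the length of that period. So for $A\subseteq Q_i$ the same argument gives $E(U_A;O_A)\ge\rho(A)E(I_i^2)/(2c)$, and \eqref{cut2} follows. For \eqref{single}, take $A=\{k\}$ and use $E(I_i^2)\ge E(I_i)^2$.
\end{proof}

\section{Cycle time and intervisit time under mixed service}\label{cycle}

In this section and the next we renumber the queues cyclically so that $Q_N$ has the largest load. Cycles start when the server leaves $Q_N$. The \emph{randomised mixed gated/exhaustive discipline} has parameters $q_k\in(0,1]$ and $m_k\ge1$, with $q_k=1$ for $k\notin Q_N$, and a probability distribution on the orderings of the classes in $Q_N$. It operates as follows.
\begin{itemize}
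\item An arriving class $k$ customer gets low priority with probability $q_k$, and high priority otherwise.
\item At the start of a cycle, each low priority customer of class $k$ that is present is admitted with probability $1/m_k$. The admitted customers are the only low priority customers served in this cycle.
\item High priority customers are served exhaustively, with non-preemptive priority over the low priority customers in $Q_N$. Among themselves they follow a non-preemptive priority order of the classes, which is drawn afresh for each cycle.
\end{itemize}
All random choices are independent. The combination of exhaustive service with a global gate \cite{bly} is suggested at the end of \cite{boonadan}, and admission by coin flips is the binomial gating of Levy \cite{levy}.

This discipline satisfies (i), (ii) and Property \ref{branching}, with types equal to classes. Indeed, the server can flip the coins for a queue when it gets there, and the members of a family that are served in a cycle are determined by the tree and the coins of that family alone. The numbers of customers at the times $T_n$ form a multitype branching process with immigration. Its offspring and immigration have finite second moments. It is subcritical, because a family has finite mean size and each member stays for a geometric number of cycles. So a steady state with finite second moments exists (cf.\ \cite{resing}), and (iii) holds. The distributions of this process, of the cycle times and of $I_N$ do not depend on the priority orders.

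A low priority customer of class $k$ is served $\ell$ cycles after its cycle of arrival with probability $f_k(\ell)=(1-r_k)r_k^{\ell-1}$, $\ell\ge1$, where $r_k=1-1/m_k$. We call $\ell$ its lag. Waiting times will be bounded in terms of
\[
D(m)=\frac1c\sum_{n\ge0}\Big(1-\frac1m\Big)^nE(C_0C_n),\qquad m\ge1.
\]
Note that $D(1)=E(C_0^2)/c$.

\begin{lemma}\label{spectral}
Under the randomised mixed discipline,
\begin{equation}
\frac{E(I_N^2)}c\le v+(1-\rho(Q_N))^2D(1).\label{intervisit}
\end{equation}
Moreover, for each $m\ge1$ there is a probability density $p_m\le m$ on $[0,1]$ such that
\begin{equation}
D(m)\le mc+4v\int_0^1\frac{p_m(t)}{\psi(t)^2}\,dt,\qquad\text{where }\ \psi(t)=1-\rho+\sum_k\rho_kq_k\min\{1,m_kt\}.\label{Dbound}
\end{equation}
\end{lemma}

\begin{proof}
Let $\HH_n=\sigma(C_j:j<n)$, and let $G_{k,\ell}$ be the number of low priority class $k$ customers with lag $\ell$ that are served in cycle $n$. We may draw the lags on arrival, and use a separate Poisson stream for each class, cycle of arrival and lag. The streams destined for cycle $n$ have no influence on the lengths of earlier cycles. Therefore,
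\begin{equation}
\text{given }\HH_n,\text{ the }G_{k,\ell}\text{ are independent and Poisson with means }\lambda_kq_kf_k(\ell)C_{n-\ell}.\label{poisson}
\end{equation}
Let $\Theta_n$ be the time spent in cycle $n$ on switch-overs and low priority services. By \eqref{poisson},
\begin{align*}
\mu_n:=E(\Theta_n\mid\HH_n)&=E(S)+\sum_k\rho_kq_k\sum_{\ell\ge1}f_k(\ell)C_{n-\ell},\\
E\big(\Var(\Theta_n\mid\HH_n)\big)&=\Var(S)+c\sum_k\lambda_kq_kE(B_k^2).
\end{align*}
The same formulas hold for the intervisit time of $Q_N$ if the sums are restricted to $k\notin Q_N$. Its expected conditional variance is thus at most $cv$. By Minkowski's inequality and $E(S)=(1-\rho)c$, its conditional mean has $L^2$-norm at most $(1-\rho(Q_N))E(C_0^2)^{1/2}$. This proves \eqref{intervisit}.

Put $\rho_H=\sum_k\rho_k(1-q_k)$ and $v_H=\sum_k\lambda_k(1-q_k)E(B_k^2)$. No high priority customers are present at $T_n$ or $T_{n+1}$. So $C_n$ is a delay cycle: it equals $\Theta_n$ plus the busy periods of high priority customers generated during $\Theta_n$. Given $\Theta_n$ and $\HH_n$, it has mean $\Theta_n/(1-\rho_H)$ and variance $\Theta_nv_H/(1-\rho_H)^3$. Hence $\xi_n=(1-\rho_H)C_n-\mu_n$ is a sequence of martingale differences. Since $E(\Theta_n)=(1-\rho_H)c$,
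\[
E(\xi_n^2)=\Var(S)+c\sum_k\lambda_kq_kE(B_k^2)+cv_H=cv.
\]
Thus $(C_n)$ is an autoregressive sequence driven by white noise, as is familiar for Hawkes-type count processes \cite{kirchner}. With $z=\ee^{\ii\pi t}$, the filter that maps $(C_n-c)$ to $(\xi_n)$ has transfer function
\[
\phi(t)=1-\rho_H-\sum_k\rho_kq_k\sum_{\ell\ge1}f_k(\ell)z^\ell=1-\rho+\sum_k\rho_kq_k\frac{1-z}{1-r_kz}.
\]
For $0<t\le1$ the number
\[
\frac{1-r_kz}{1-z}=1-\frac1{2m_k}+\frac{\ii}{2m_k}\cot\frac{\pi t}2
\]
lies in the closed first quadrant and has modulus at most $\sqrt2\max\{1,1/(m_kt)\}$. So all terms of $\phi(t)$ lie in the closed fourth quadrant. The modulus of such a sum is at least $1/\sqrt2$ times the sum of the moduli, which gives $|\phi(t)|\ge\psi(t)/2>0$.

It follows that $E(C_0C_n)=c^2+cv\int_0^1\cos(\pi nt)|\phi(t)|^{-2}dt$. Summing over $n$ gives \eqref{Dbound} with $p_m(t)=\operatorname{Re}\,(1-(1-1/m)z)^{-1}$. This function takes values in $[0,m]$ and has integral $1$.
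\end{proof}

\section{Waiting times under mixed service}\label{upper}

We now prove Theorem \ref{main}(a). Throughout this section $w_1,\dots,w_K$ are the mean waiting times of the given admissible discipline. All random variables refer to the mixed discipline that imitates it.

\subsection{Choice of the parameters}

Put $d=(c+v)/10$. Every queue other than $Q_N$ has load at most $\frac12$, so \eqref{single} shows that $w_k\ge d$ for $k\notin Q_N$.

We first group the classes into levels. A \emph{threshold set} is a set $\{k:w_k\le x\}$ with $x\ge d$. These sets are nested. Write $\eps(A)=1-\rho(A)$ and $V(A)=\sum_{k\in A}\rho_kw_k$. Starting from $\eps_0=1$, let $A_j$ be the smallest threshold set with $\eps(A_j)<\eps_{j-1}/2$, and put
\[
V_j=V(A_j),\qquad\eps_j=\min\{\eps(A):A\text{ a threshold set},\ V(A)\le2V_j\}.
\]
The construction stops, after $J\ge0$ steps, when no next set exists. By definition,
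\begin{equation}
\eps_j\le\eps(A_j)<\tfrac12\eps_{j-1},\qquad V_{j+1}>2V_j.\label{levels}
\end{equation}
Applying \eqref{cut1} to the set that attains $\eps_j$, whose load exceeds $\frac12$, gives
\begin{equation}
\eps_jV_j\ge v/8.\label{product}
\end{equation}
The $A_j$ are nonempty and strictly increasing, and $1-\rho\le\eps_J\le2^{-J}$. Hence $J\le\Lambda$. The \emph{level} $j(k)$ of class $k$ is the least $j$ with $k\in A_j$, or $J+1$ if there is none.

Let $\alpha=\Lambda/\ln\Lambda$ and $\gamma=\alpha^{1/\Lambda}$. Since $\sqrt\Lambda\le\alpha\le\Lambda$, we have $\ln\gamma\ge1/(2\alpha)$ and
\begin{equation}
1<\gamma<2,\qquad\gamma^J\le\alpha,\qquad\sum_{j\ge0}\gamma^{-j}\le1+\frac1{\ln\gamma}\le3\alpha.\label{gamma}
\end{equation}
With $\bar w_k=\max\{w_k,d\}$ we choose
\[
q_k=\frac{w_k}{\bar w_k},\qquad m_k=\gamma^{j(k)-1}\,\frac{\bar w_k}d.
\]
Note that $q_k=1$ for $k\notin Q_N$, as required. The mean lags are proportional to $\bar w_k$, except that each level is slowed down by a further factor $\gamma$.

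\begin{lemma}\label{Dlemma}
With these parameters, $D(1)\lesssim\alpha d$, and $D(m_k)\lesssim\alpha\bar w_k$ for all $k$.
\end{lemma}

\begin{proof}
Put $M(A)=\sum_{k\in A}\rho_kq_km_k$ and $M_j=M(A_j)$. By \eqref{levels}, the classes of level $j$ contribute at least half of $V_j$. So $M_j\ge\gamma^{j-1}V_j/(2d)$, and \eqref{product} gives
\begin{equation}
\frac v{\eps_jM_j}\le16\,d\,\gamma^{1-j}.\label{M}
\end{equation}

Fix $t\in(0,1]$ and let $A=\{k:m_kt\le1\}$. The parameter $m_k$ is a nondecreasing function of $w_k$ and equals $1$ if $w_k\le d$. Hence $A$ is a threshold set, $q_k=1$ outside $A$, and $\psi(t)=\eps(A)+tM(A)$. If $A$ contains no $A_j$, then $\psi(t)\ge\frac12$. Otherwise, let $j$ be the largest index with $A_j\subseteq A$. Then $\eps(A)\ge\eps_j/2$ and $M(A)\ge M_j$. In both cases
\[
\psi(t)^{-2}\le4+4\sum_{j=1}^J(\eps_j+tM_j)^{-2}.
\]
We substitute this into \eqref{Dbound}. Each term can be bounded using either $\int p_m=1$ or $p_m\le m$. Together with \eqref{M} this gives
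\begin{equation}
D(m)\le mc+16v+16\sum_{j=1}^J\min\Big\{\frac v{\eps_j^2},\ 16\,md\,\gamma^{1-j}\Big\}.\label{Dlevels}
\end{equation}
For $m=1$ we use the second entry of each minimum, and \eqref{gamma} yields $D(1)\lesssim\alpha d$.

Now let $m=m_k$ and $i=j(k)$, so that $md=\gamma^{i-1}\bar w_k$. Then $mc\le10\alpha\bar w_k$ and $v\le10\bar w_k$. For the terms with $j\ge i-2$ we again use the second entry. Their sum is at most $16\bar w_k\sum_{j\ge i-2}\gamma^{i-j}\lesssim\alpha\bar w_k$.

If $1\le j\le i-3$, then $k\notin A_{j+2}$. So the classes $l\in A_{j+2}\setminus A_{j+1}$ have $w_l<w_k$, and their total load is at most $\eps(A_{j+1})<\eps_j/2$. Therefore
\[
\tfrac12\eps_jw_k\ge V_{j+2}-V_{j+1}>2V_j\ge\frac v{4\eps_j},
\]
that is, $v/\eps_j^2\le2w_k$. The numbers $v/\eps_j^2$ grow by a factor of at least $4$ from one $j$ to the next, so their sum over $j\le i-3$ is at most $\frac83w_k$.
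\end{proof}

\subsection{High priority customers}

We regard the high and low priority customers of class $k$ as separate Poisson classes, with waiting times $W_{kH}$ and $W_{kL}$. Put $\rho_{kH}=(1-q_k)\rho_k$ and $\rho_H(A)=\sum_{k\in A}\rho_{kH}$. Terms that belong to an empty class are read as zero.

Suppose first that the priority order is the same in all cycles, and let $A\subseteq Q_N$ be an initial segment of it. No high priority customer from $A$ is present at the start of an intervisit period of $Q_N$, or at the start of the service of any other kind of customer in $Q_N$. So the last term of \eqref{decomp} comes only from the work that has arrived since the start of such a period, and we obtain
\begin{equation}
\sum_{k\in A}\rho_{kH}E(W_{kH})=f(A):=R\,\frac{\rho_H(A)}{1-\rho_H(A)},\qquad R=\frac12\sum_{k\in Q_N}\lambda_kE(B_k^2)+\frac{E(I_N^2)}{2c}.\label{high}
\end{equation}
Let $\eta=1-\rho(Q_N)$. By \eqref{intervisit} and Lemma \ref{Dlemma}, $R\lesssim\alpha(v+\eta^2c)$. On the other hand, Lemma \ref{cuts}, applied to the given discipline, shows that
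\[
\sum_{k\in A}\rho_kw_k\ge\frac{v+\eta^2c}4\cdot\frac{\rho(A)}{1-\rho(A)},\qquad A\subseteq Q_N.
\]
Since $\rho_H(A)\le\rho(A)$, there is an absolute constant $\kappa_1$ such that $x_k=\kappa_1\alpha\rho_kw_k$ satisfies $\sum_{k\in A}x_k\ge f(A)$ for all $A\subseteq Q_N$.

We now mix priority orders, as in Coffman and Mitrani \cite{cm}. We use the following form of Edmonds' theorem \cite{edmonds}. Let $f$ be a nondecreasing supermodular set function with $f(\emptyset)=0$. For each ordering $\pi$ of the ground set, let $x^\pi$ be the vector with $\sum_{k\in A}x^\pi_k=f(A)$ for all initial segments $A$ of $\pi$. Then every vector $x$ with $\sum_{k\in A}x_k\ge f(A)$ for all $A$ dominates a convex combination of the $x^\pi$.

The function $f$ in \eqref{high} qualifies, being an increasing convex function of $\rho_H(A)$. We use the coefficients of the convex combination as the distribution of the priority order. High priority customers are served in their cycle of arrival, and the order does not affect the distribution of the state at the start of a cycle. Their mean waiting times are therefore the same convex combination of those under the fixed orders. We conclude that
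\begin{equation}
(1-q_k)E(W_{kH})\le\kappa_1\alpha w_k.\label{WH}
\end{equation}

\subsection{Low priority customers}

Consider the $G_k=\sum_\ell G_{k,\ell}$ low priority class $k$ customers served in cycle $n$. Their mean number is $\lambda_kq_kc$. Before $T_n$ they wait at most $\sum_\ell G_{k,\ell}(C_{n-\ell}+\dots+C_{n-1})$ in total. By \eqref{poisson} this has mean
\[
\lambda_kq_k\sum_{\ell\ge1}f_k(\ell)\sum_{j=0}^{\ell-1}E(C_0C_j)=\lambda_kq_kc\,D(m_k).
\]
After $T_n$, each of them waits at most for the switch-overs, the other admitted customers, and the high priority busy periods that these generate. The total of these waits has mean at most
\[
\frac1{1-\rho_H}\,E\Big(G_k\Big[E(S)+\sum_lG_lE(B_l)-E(B_k)\Big]\Big)=E\big(E(G_k\mid\HH_n)\,C_n\big)\le\lambda_kq_kc\,D(1).
\]
The equality uses \eqref{poisson}, in particular $E(G_k(G_k-1)\mid\HH_n)=E(G_k\mid\HH_n)^2$. The inequality uses $E(C_{n-\ell}C_n)\le E(C_0^2)$.

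Hence $E(W_{kL})\le D(m_k)+D(1)\lesssim\alpha\bar w_k$ by Lemma \ref{Dlemma}. Since $q_k\bar w_k=w_k$, combining this with \eqref{WH} gives
\[
E(W_k)=q_kE(W_{kL})+(1-q_k)E(W_{kH})\lesssim\alpha w_k.
\]
This completes the proof of Theorem \ref{main}(a).

\section{Waiting times under arbitrary branching-type service}\label{lower}

\subsection{An example}

Let $K\ge N\ge2$. All service times equal $1$, and $\lambda_k=2^{-k}$ for $k=1,\dots,K$. Class $1$ is alone in $Q_1$. The classes $2,\dots,K$ are divided over $Q_2,\dots,Q_N$ in consecutive blocks, in increasing order. The switch-over time $S_N$ equals $s=2^{-K}$, and the others are zero. Thus $\rho=1-2^{-K}$ and $c=1$. For a discipline with mean waiting times $w_k$ we take as cost
\[
F=w_1+w_2+\frac1K\sum_{k=1}^K4^{-k}w_k.
\]
We also write $L_k=\sum_{j\le k}2^{-j}w_j$ for the mean number of waiting customers of classes $1,\dots,k$.

Consider first the following admissible discipline. The server empties $Q_1$. It then serves one customer, of the lowest-numbered class present, in the first nonempty queue that it meets, if there is one, and returns to $Q_1$. For $N=2$ this is exhaustive/1-limited service with priorities in $Q_2$.

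Under this discipline the system is a non-preemptive priority $M/G/1$ queue with multiple vacations of length $s$, in which class $1$ has service time $b_1=1$ and the other classes have service time $b_k=1+s$. With $\sigma_k=\sum_{j\le k}\lambda_jb_j$ we have $1-\sigma_k\ge2^{-k}-s/2\ge2^{-k-1}$ for $0\le k\le K$. The formula of Kella and Yechiali \cite{ky} for such a queue gives
\[
w_k=\frac{\sum_j\lambda_jb_j^2+(1-\sigma_K)s}{2(1-\sigma_{k-1})(1-\sigma_k)}\le2\cdot4^k.
\]
Hence $F\le8+32+2=42$, and $L_k\le4\cdot2^k$ for all $k$. The next theorem shows that branching-type disciplines cannot match this.

\begin{theorem}\label{tradeoff}
In this system, every branching-type discipline satisfies
\[
\sum_{k=2}^K\frac{2^k}{L_k}\ \lesssim\ \ln E(C_0^2)\ \le\ \ln(32L_2).
\]
\end{theorem}

For instance, if $L_k\le a2^k$ for all $k>K/2$, then $32L_2\ge(1-\rho)^{-\delta/a}$ for an absolute constant $\delta>0$. Under the limited discipline, in contrast, $L_2$ remains bounded as $K$ grows.

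Two simple estimates hold for every admissible discipline. A cycle consists of the visit to $Q_1$, which lies within an intervisit period of $Q_2$, and at most two pieces of intervisit periods of $Q_1$. So \eqref{single} gives
\begin{equation}
1\le E(C_0^2)\le8E(I_1^2)+2E(I_2^2)\le16w_1+4w_2\le32L_2.\label{C2}
\end{equation}
Next, let $X_k$ be the number of customers of classes $1,\dots,k$ present at $T_0$. At most $C_0$ of them are served in cycle $0$, and the others wait throughout that cycle. As $c=1$, it follows that $L_k\ge E(C_0(X_k-C_0))$. Thus
\begin{equation}
E(C_0X_k)\le L_k+E(C_0^2)\le33L_k,\qquad k\ge2.\label{CX}
\end{equation}
By \eqref{C2} and \eqref{CX}, Theorem \ref{tradeoff} follows once we show that
\begin{equation}
\sum_{k=2}^K\frac{2^k}{1+E(C_0X_k)}\lesssim\ln E(C_0^2).\label{goal}
\end{equation}
This statement is the same for equivalent disciplines, so we assume from now on that Property \ref{branching} holds.

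\subsection{Forecasts of the cycle time}

We split future cycles into the contributions of single customers, as in the descendant set approach \cite{kls}. By induction from Property \ref{branching}, the families of the customers present at $T_0$ and those of later immigrants evolve independently given $\F_0$. The evolution of a customer's family has a distribution that depends only on its type. For a customer $y$ present at $T_0$ and $n\ge0$, let $h_y(n)$ be the expected number of members of its family served in cycle $n$, given $\F_0$. Then, for constants $a_n\ge s$,
\begin{equation}
E(C_n\mid\F_0)=a_n+\sum_{y\text{ present at }T_0}h_y(n).\label{forecast}
\end{equation}

Call a customer \emph{fresh} at $T_n$ if it has class $1$ or $2$, arrived in cycle $n-1$, and is present at $T_n$. Let $\nu$ be the mean number of fresh customers at $T_0$. If $Q_1$ precedes $Q_2$ within the cycle, all class $1$ arrivals during the visit to $Q_2$ become fresh. Otherwise all class $2$ arrivals during the visit to $Q_1$ do. In either case
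\begin{equation}
\tfrac18\le\nu\le1.\label{nu}
\end{equation}

We reveal the records of cycle $-1$ one at a time. Record $0$ is the immigration record. Records $1,2,\dots$ are those of the customers present at $T_{-1}$, followed by empty records. Let $\G_i$ be generated by $\F_{-1}$ and records $0,\dots,i$, with $\G_{-1}=\F_{-1}$, and put $\widehat C_i(n)=E(C_n\mid\G_i)$. If a customer $y$ that is fresh at $T_0$ appears in record $i$, we write $\widehat C_y(n)=\widehat C_i(n)$. The type of $y$ is part of that record, so $\widehat C_y(n)\ge h_y(n)+s$. From now on, $\sum_y$ runs over the customers that are fresh at $T_0$.

The next lemma limits the total influence that single customers can have on these forecasts. The use of $x\ln x$ in its proof is suggested by the size-biasing method for branching processes \cite{lpp}.

\begin{lemma}\label{entropy}
$\displaystyle E\Big(\sum_y\sum_{n\ge0}\frac{h_y(n)^2}{\widehat C_y(n)}\Big)\le4\ee\,\ln E(C_0^2)$.
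\end{lemma}

\begin{proof}
Fix $n$ and omit it from the notation. Let $Y_i$ be the sum of the values $h$ of all customers in record $i$ that are present at $T_0$. By \eqref{forecast} and the independence of the records, $\widehat C_i=R_i+Y_i$, where $R_i>0$ is $\G_{i-1}$-measurable. Put
\[
\Delta_i=\sqrt{R_i+Y_i}-\sqrt{R_i}\ \ge\ \frac{Y_i}{2\sqrt{\widehat C_i}}.
\]
For $i\ge1$, let $\Omega_i$ be the event that record $i$ is nonempty and its root is served in cycle $-1$. Let $\Omega_0$ be the sure event. With probability at least $\ee^{-1}$ nobody arrives during a given service, and the same is true for the switch-overs of a cycle. So $\Delta_i=0$ with probability at least $\ee^{-1}$, given $\F_{-1}$ and $\Omega_i$. By independence this remains true given $\G_{i-1}$ and $\Omega_i$.

We use two elementary inequalities. The first is $\Var(\Delta)\ge P(\Delta=0)E(\Delta^2)$, which follows from Cauchy--Schwarz. The second is $\Phi(x)-\Phi(u)-\Phi'(u)(x-u)\ge(\sqrt x-\sqrt u)^2$ for $\Phi(x)=x\ln x$ and $x,u>0$. Since $(\widehat C_i)$ is a martingale, they give
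\begin{align*}
E\Phi(\widehat C_i)-E\Phi(\widehat C_{i-1})&\ge E\Big(\big(\widehat C_i^{1/2}-\widehat C_{i-1}^{1/2}\big)^2;\Omega_i\Big)\ge E\big(\Var(\Delta_i\mid\G_{i-1},\Omega_i);\Omega_i\big)\\
&\ge\ee^{-1}E(\Delta_i^2;\Omega_i)\ge\frac1{4\ee}E\Big(\frac{Y_i^2}{\widehat C_i};\Omega_i\Big).
\end{align*}
Record $i$ contains fresh customers only on $\Omega_i$, and $Y_i^2$ is at least the sum of their values $h_y^2$.

Put $u_n=E\Phi(E(C_n\mid\F_0))$. By stationarity $E\Phi(\widehat C_{-1})=u_{n+1}$, and by Jensen's inequality $E\Phi(\widehat C_i)\le u_n$ for all $i$. Summing over $i$ therefore gives
\[
E\Big(\sum_y\frac{h_y(n)^2}{\widehat C_y(n)}\Big)\le4\ee\,(u_n-u_{n+1}).
\]
Finally we sum over $n$. Since $E(C_0)=1$, Jensen's inequality gives $0\le u_n\le E(C_0\ln C_0)\le\ln E(C_0^2)$, and the lemma follows.
\end{proof}

\subsection{Descendants of high priority}

We now show that short queues of classes $1,\dots,k$ force a contribution to the left-hand side of Lemma \ref{entropy}, and that the contributions of different $k$ add up. Put $\Gamma_y(n)=\sum_{0\le j<n}h_y(j)$. For $2\le k\le K$, let $\theta_{y,k}(n)$ be the fraction of the interval $[\Gamma_y(n),\Gamma_y(n+1)]$ that lies in $[2^{k-3},2^{k-2}]$, taken to be zero if $h_y(n)=0$. Then $\sum_k\theta_{y,k}(n)\le1$.

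\begin{lemma}\label{scale}
For $2\le k\le K$,
\[
\frac{2^k}{1+E(C_0X_k)}\lesssim E\Big(\sum_y\sum_{n\ge0}\theta_{y,k}(n)\frac{h_y(n)^2}{\widehat C_y(n)}\Big).
\]
\end{lemma}

\begin{proof}
Put $g=2^k$ and write $\theta_y=\theta_{y,k}$. For a fresh customer $y$, let $\D_y$ consist of the members $z$ of its family that are fewer than $g$ generations away from $y$, and for which the line from $y$ to $z$, including both ends, contains only classes $1,\dots,k$.

Every customer is served eventually. Given the history up to the start of its service, it has on average $1-1/g$ children of classes $1,\dots,k$. Therefore
\[
E(|\D_y|\mid\F_0)=\sum_{j=0}^{g-1}(1-1/g)^j\ge(1-\ee^{-1})g\ge\tfrac58g.
\]
In particular $\Gamma_y(\infty)>g/4$, so that
\begin{equation}
\sum_{n\ge0}\theta_y(n)h_y(n)=g/8.\label{mass}
\end{equation}

Let $Z_y(n)$ be the number of members of $\D_y$ present at $T_n$, and put $z_y(n)=E(Z_y(n)\mid\F_0)$. This mean depends only on the type of $y$. Each member of $\D_y$ is served before $T_n$, or belongs to the family of a member present at $T_n$. Given $\F_n$, the family of such a member contains on average at most $\sum_{j\ge0}(1-1/g)^j=g$ members of $\D_y$. Hence
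\[
\Gamma_y(n)+g\,z_y(n)\ge\tfrac58g.
\]
If $\theta_y(n)>0$, then $\Gamma_y(n)<g/4$, and so $z_y(n)\ge\frac38$. In all cases, therefore,
\begin{equation}
\theta_y(n)\le3z_y(n).\label{alive}
\end{equation}

Given $\F_0$, the part of $C_n$ that is not spent on the family of $y$ is independent of $Z_y(n)$. Thus
\[
E(C_nZ_y(n)\mid\F_0)\ge\big(E(C_n\mid\F_0)-h_y(n)\big)z_y(n).
\]
We sum this over the fresh customers in record $i$ and condition on $\G_i\subseteq\F_0$, which determines these customers and their types. This replaces $E(C_n\mid\F_0)$ by $\widehat C_y(n)$. Summing over $i$ and $n$ gives
\begin{equation}
E\Big(\sum_y\sum_{n\ge0}\big(\widehat C_y(n)-h_y(n)\big)z_y(n)\Big)\le\sum_{n\ge0}E\Big(C_n\sum_yZ_y(n)\Big)\le g\,E(C_0X_k).\label{transport}
\end{equation}
For the last inequality, shift the $n$th term back by $n$ cycles. The sum becomes the mean of $C_0$ times the number of pairs $(y,z)$ in which $y$ was fresh at some $T_{-n}$, $n\ge0$, and $z\in\D_y$ is present at $T_0$. A customer is fresh at most once. Moreover, $z$ is one of the $X_k$ customers of classes $1,\dots,k$, and $y$ is $z$ itself or one of its $g-1$ nearest ancestors. So there are at most $gX_k$ such pairs.

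Equations \eqref{mass}, \eqref{alive} and \eqref{transport} show that
\[
E\Big(\sum_{y,n}\theta_y(n)h_y(n)\Big)=\frac{\nu g}8,\qquad E\Big(\sum_{y,n}\theta_y(n)\widehat C_y(n)\Big)\le\frac{\nu g}8+3g\,E(C_0X_k).
\]
By the Cauchy--Schwarz inequality,
\[
E\Big(\sum_{y,n}\theta_y(n)\frac{h_y(n)^2}{\widehat C_y(n)}\Big)\ge\frac{(\nu g/8)^2}{\nu g/8+3g\,E(C_0X_k)},
\]
and \eqref{nu} completes the proof.
\end{proof}

Summing Lemma \ref{scale} over $k$ and applying Lemma \ref{entropy} gives \eqref{goal}. This proves Theorem \ref{tradeoff}.

It remains to bound the cost of a branching-type discipline. We have $L_2\le F/2$ and
\[
\sum_{k=2}^K2^{-k}L_k\le2\sum_{j=1}^K4^{-j}w_j\le2KF.
\]
The Cauchy--Schwarz inequality and Theorem \ref{tradeoff} now give
\[
\frac K{8F}\le\frac{(K-1)^2}{2KF}\le\sum_{k=2}^K\frac{2^k}{L_k}\lesssim\ln(16F).
\]
Either $F\ge K$, or the right-hand side is at most $\ln(16K)$. In both cases $K/\ln K\lesssim F$, which proves Theorem \ref{main}(b).

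\section{Possible extensions and variations}

\paragraph{Waiting times of comparable size.} The proof of Theorem \ref{main}(a) uses only that $\Lambda\ge\max\{3,J\}$. If $J\ge2$, the set $A_J\setminus A_{J-1}$ has load less than $2^{1-J}$, while $V_J-V_{J-1}>V_1>\frac12\min_kw_k$. Hence $J\le2+\log_2(\max_kw_k/\min_kw_k)$. For part (a), this quantity may therefore be added to the minimum in \eqref{Lambda}. A large loss requires many classes, a high load and widely different target waiting times at once. If any one of the three is absent, randomised mixed service is within a constant factor of the given discipline.

\paragraph{The leading constant.} No attempt has been made to optimise the constants, and those produced by the proofs are large. Theorem \ref{main} identifies the order of the loss, but it does not give a useful numerical guarantee for a small system. We do not know whether $\Pi(K,\rho)\ln\Lambda/\Lambda$ converges, for example when first $\rho\to1$ and then $K\to\infty$.

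\paragraph{Servers with more options.} The upper bound uses admissibility of the competing discipline only through Lemma \ref{cuts}. It therefore extends to any policy whose mean waiting times obey those inequalities. A server that can watch all queues may violate \eqref{cut2}, by cutting a cycle short when a rare urgent customer arrives elsewhere. We make no claim about such servers, or about servers that may idle or change their route. The gap in Theorem \ref{main}(b) can only widen if the competing discipline is given these options.

\end{document}
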